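\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Ind}[1]{\mathbf{1}\!\left\{#1\right\}}
\newcommand{\Ain}{A_{\mathrm{in}}}
\newcommand{\Aout}{A_{\mathrm{out}}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}

\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Semi-Markov mixtures without recurrence: a predictive characterization of the semi-Markov beta-Stacy process.}
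\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arf\`e, Peluso and Muliere characterized the semi-Markov beta-Stacy prior by a reinforced urn process, assuming that this process is recurrent. We remove the assumption. We prove that a process on a countable state space is a mixture of semi-Markov processes if and only if its path probabilities depend only on counts and are completely monotone under the insertion of cycles. Exactly one of its priors is then carried by the parameters that we call \emph{pure}. The same result extends de Finetti's theorem for Markov chains to transient and reducible processes. We deduce a necessary and sufficient condition for the urns to determine the semi-Markov beta-Stacy prior. For irreducible, translation-invariant urns of finite range, the condition holds on $\mathbb{Z}^d$ for every $d$ and on every group of polynomial growth. It fails on every non-amenable group.

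\textbf{Running head:} Semi-Markov mixtures without recurrence.
\end{abstract}

\section{Introduction}

A predictive characterization specifies a Bayesian model through the law of the observations alone. It has to show that this law is a mixture over the model, and that it determines the mixing distribution, i.e.\ the prior. We study both questions for discrete-time semi-Markov processes that need not return to the states they visit.

\citet{Arfe2021} introduced the semi-Markov beta-Stacy process, a conjugate prior whose predictive laws are generated by a system of P\'olya urns. Their representation theorem (Theorem 6.1 there) recovers the prior from the urn process when every state is visited infinitely often. Each urn then produces an infinite exchangeable sequence, to which de Finetti's theorem applies. The hypothesis excludes all models with irreversible transitions. It also excludes many irreducible ones: with translation-invariant nearest-neighbour urns on $\mathbb{Z}^d$, $d\geq3$, the process is transient for all initial compositions \citep[Theorem 1]{Sabot2011}.

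The general theory has the same restriction. Recurrence is assumed in the characterizations of mixtures of Markov chains by \citet{Diaconis1980}, \citet{Fortini2002} and \citet{Fortini2017}, and in that of mixtures of semi-Markov processes by \citet{Epifani2002}. Related questions are treated by \citet{Kallenberg1982} and, for binary sequences, by \citet{DiCecco2009}. In the transient case, \citet{Halberstam2024} identified the extreme Markov exchangeable laws. These are in general not Markov, so their theorem does not tell which processes are mixtures of Markov chains. As for uniqueness, \citet{Adelman2004} study the identification of the law of a random environment within the i.i.d.\ class. The work closest to our uniqueness results is that of \citet{Gerard2019} on a different model, the vertex-reinforced jump process. He describes its mixture representations by harmonic functions, proves uniqueness on $\mathbb{Z}^d$ for a range of parameters, and constructs distinct representations on trees.

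We prove three results. Theorem \ref{thm:mixture} gives necessary and sufficient conditions for a process to be a mixture of semi-Markov processes, or of Markov chains, and singles out one canonical prior. It assumes neither recurrence, nor irreducibility, nor an urn structure. Theorem \ref{thm:urns} replaces the recurrence hypothesis of \citet{Arfe2021} by a necessary and sufficient condition for the semi-Markov beta-Stacy law to be the only prior of the urn process. That it is always \emph{a} prior is easy and known; the difficulty is uniqueness, which can fail. Theorem \ref{thm:groups} shows that uniqueness holds for translation-invariant urns on $\mathbb{Z}^d$ in every dimension, although each urn may be sampled only finitely many times. The competing priors are arbitrary, with no independence or invariance required of them.

We use the following notation. For a signed measure on a countable set, $\|\cdot\|$ is the $\ell^1$ norm. The relative entropy of two probability vectors is $\KL(\mu\,|\,\nu)=\sum_x\mu(x)\log(\mu(x)/\nu(x))$. The oscillation $\max f-\min f$ of a function on a finite set is $\osc f$. A function $h$ is \emph{harmonic} for a transition matrix $K$ if $Kh=h$.

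Section \ref{sec:walks} encodes semi-Markov processes as walks on a graph. Section \ref{sec:mixtures} characterizes their mixtures. Section \ref{sec:urns} treats the semi-Markov beta-Stacy prior, and Section \ref{sec:groups} the translation-invariant case. Section \ref{sec:discussion} lists some open questions.

\section{Semi-Markov processes as walks: definitions and basic properties}\label{sec:walks}

Fix a directed graph with countably many vertices and arcs, and a root $o$. Loops and parallel arcs are allowed, and some arc leaves every vertex. A \emph{path} is a finite, possibly empty, sequence of consecutive arcs from a given vertex. Concatenation is written by juxtaposition. A \emph{history} is a path from $o$. A \emph{cycle} is a path that ends where it starts; it need not be simple. Two paths \emph{touch} if they share a vertex.

We write $n(\eta)$ for the vector that counts the crossings of each arc by $\eta$, and $\eta_+$ for the last vertex of $\eta$. For a history, $n(\eta)$ determines $\eta_+$ and the set of visited vertices. If a cycle $\gamma$ touches a history $\eta$, it can be spliced into $\eta$ at a common vertex. We denote by $\eta+\gamma$ any history with counts $n(\eta)+n(\gamma)$.

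A \emph{walk} $X$ is a random infinite path from $o$, and $X_k$ is its position after $k$ steps. Its law is described by $p(\eta)=\Prob{X\text{ begins with }\eta}$.

A \emph{kernel} $Q$ assigns a probability distribution to the arcs leaving each vertex. The \emph{weight} $Q(\xi)$ of a path is the product of the probabilities of its arcs, with multiplicity. A vertex is \emph{accessible} if it ends a history of positive weight. The other vertices do not affect the walk, so we set $Q(e)=0$ for all arcs $e$ leaving them. Every uniqueness statement refers to this convention. Kernels form a Borel subset of a countable product of intervals, and $Q$ is a Borel function of the weights of the histories. The harmonic functions of $Q$ are those of the transition matrix it induces on the accessible vertices.

\begin{definition}
A random kernel $Q$ \emph{directs} $X$ if $\Prob{X\text{ begins with }\eta\mid Q}=Q(\eta)$ for all histories $\eta$. A distribution $\Pi$ on kernels is a \emph{prior} for $X$ if $p(\eta)=\int Q(\eta)\,\Pi(dQ)$ for all $\eta$.
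\end{definition}

If $\Pi$ is a prior for $X$, then on an extension of the probability space $X$ is directed by some $Q\sim\Pi$: it suffices to draw $Q$ from its posterior given $X$.

\begin{example}\label{ex:sm}
Let $E$ be a countable set with at least two elements. A \emph{characteristic couple} $(\mathbf{P},\mathbf{F})$ consists of a transition matrix $\mathbf{P}=(P^{i,j})$ on $E$ with zero diagonal and of distributions $F^i$, $i\in E$, on the positive integers. The semi-Markov process $SM(\mathbf{P},\mathbf{F})$ starts at a fixed state $l_0$. On entering $i$ it waits for a time with law $F^i$, and then independently jumps to $j$ with probability $P^{i,j}$.

Take two vertices $i$ and $i^*$ for each state, and let $o=l_0$. Draw a \emph{holding arc} from $i$ to $i^*$ for each $t\geq1$, and a \emph{jump arc} from $i^*$ to each $j\neq i$. An $E$-valued process $S=(S_t)_{t\geq0}$ that starts at $l_0$ and jumps infinitely often is the same as a walk on this graph. A couple is the same as the kernel that gives these arcs the probabilities $F^i(\{t\})$ and $P^{i,j}$. Thus $S$ is a mixture of semi-Markov processes exactly when its walk has a prior.
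\end{example}

\begin{example}\label{ex:mc}
With vertex set $E$ and one arc for each ordered pair of states, kernels are Markov chains. With one arc from $i$ to $j\neq i$ for each $t\geq1$, they are semi-Markov processes whose holding times may also depend on the next state.
\end{example}

The following kernels will play the role that recurrent ones have in the classical theory.

\begin{definition}
An arc $e$ with $Q(e)>0$ is \emph{one-way} if it lies on no cycle of positive weight. The kernel $Q$ is \emph{pure} if:
\begin{enumerate}
\item[(P1)] the walk with kernel $Q$ crosses every one-way arc almost surely;
\item[(P2)] every bounded harmonic function of $Q$ is constant (the Liouville property).
\end{enumerate}
\end{definition}

An irreducible kernel has no one-way arcs, and an irreducible recurrent kernel is pure. Our first lemma is a standard form of the zero--two law \citep{Derriennic1976}. It implies that the pure kernels form a Borel set.

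\begin{lemma}\label{lem:cesaro}
Let $K$ be a transition matrix on a countable set and $K_n=n^{-1}\sum_{k=0}^{n-1}K^k$. Then
\[
\Delta_K(x,y):=\limsup_{n\to\infty}\|K_n(x,\cdot)-K_n(y,\cdot)\|=\sup\{h(x)-h(y):Kh=h,\ |h|\leq1\}.
\]
\end{lemma}
\begin{proof}
The inequality $\geq$ follows from $h=K_nh$. For the converse, choose $|f_n|\leq1$ such that $K_nf_n(x)-K_nf_n(y)$ equals the norm. Along a subsequence the upper limit is attained and $K_nf_n$ converges pointwise to some $h$. Since $|KK_nf_n-K_nf_n|\leq2/n$, dominated convergence gives $Kh=h$.
\end{proof}

\begin{lemma}\label{lem:ratio}
Let $Q$ satisfy (P1), and let $\eta,\zeta$ be histories of positive weight with $\eta_+=\zeta_+$. There are finitely many cycles $\gamma_c,\gamma'_c$ of positive weight, all touching $\eta$, such that
\begin{equation}\label{eq:relation}
n(\zeta)+\sum_c n(\gamma_c)=n(\eta)+\sum_c n(\gamma'_c).
\end{equation}
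\end{lemma}
\begin{proof}
A path of positive weight crosses a one-way arc at most once. By (P1), for almost every continuation $\omega$ from $\eta_+$, both $\eta\omega$ and $\zeta\omega$ cross each one-way arc exactly once. Hence $\eta$ and $\zeta$ contain the same one-way arcs. These occur in the same order, since otherwise one of them would lie on a cycle of positive weight.

Deleting these arcs cuts $\eta$ and $\zeta$ into pieces $\eta_c$ and $\zeta_c$ with common endpoints. Every arc of $\eta_c$ lies on a cycle of positive weight, so some path $\beta_c$ of positive weight leads from the end of $\eta_c$ to its start. Take $\gamma_c=\eta_c\beta_c$ and $\gamma'_c=\zeta_c\beta_c$.
\end{proof}

\begin{lemma}\label{lem:coupling}
Let $\Pi$ and $\Pi'$ be priors for the same walk. One can construct $X$, $Q\sim\Pi$ and $Q'\sim\Pi'$ on one space so that each of $Q$ and $Q'$ directs $X$ and, almost surely, $Q(\gamma)=Q'(\gamma)$ for all cycles $\gamma$ touching $X$.
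\end{lemma}
\begin{proof}
Let $Q\sim\Pi$ direct $X$. If $\gamma_1,\ldots,\gamma_k$ touch $\eta$, then
\[
\E{\Ind{X\text{ begins with }\eta}\,Q(\gamma_1)\cdots Q(\gamma_k)}=p(\eta+\gamma_1+\cdots+\gamma_k).
\]
Finite measures on $[0,1]^{\mathbb{N}}$ are determined by their mixed moments. Hence $p$ determines the joint law of the first $n$ steps of $X$ and of the variables $Q(\gamma)\Ind{\gamma\text{ touches these steps}}$. Letting $n\to\infty$, it determines the law of $(X,Y)$, where $Y(\gamma)=Q(\gamma)\Ind{\gamma\text{ touches }X}$. Draw $(X,Y)$ from this law. Then draw $Q$ and $Q'$ from their conditional laws given $(X,Y)$ under the two priors.
\end{proof}

\section{Mixtures of semi-Markov processes}\label{sec:mixtures}

We consider two conditions on a function $p$ of histories.
\begin{enumerate}
\item[(C1)] \emph{Exchangeability}: $p(\eta)$ depends only on $n(\eta)$.
\item[(C2)] \emph{Complete monotonicity}: for every history $\eta$ and all cycles $\gamma_1,\ldots,\gamma_k$ touching $\eta$, not necessarily distinct,
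\[
\sum_{I\subseteq\{1,\ldots,k\}}(-1)^{|I|}\,p(\eta+\gamma_I)\geq0,
\]
where $\eta+\gamma_I$ is obtained by splicing into $\eta$ the $\gamma_i$ with $i\in I$.
\end{enumerate}
Condition (C1) makes (C2) unambiguous. In Example \ref{ex:sm}, the vector $n(\eta)$ records the number of transitions between each pair of states and the number of completed visits of each length to each state.

\begin{theorem}\label{thm:mixture}
For a walk $X$ with law $p$, the following are equivalent:
\begin{enumerate}
\item $X$ has a prior;
\item $p$ satisfies (C1) and (C2);
\item $X$ has a prior carried by the pure kernels.
\end{enumerate}
The prior in point 3 is unique. In particular, (C1) and (C2) characterize the mixtures of semi-Markov processes in Example \ref{ex:sm}, and the mixtures of Markov chains in Example \ref{ex:mc}.
\end{theorem}

\begin{example}
For recurrent processes (C2) is redundant, by the theorem of \citet{Diaconis1980}. In general it is not. Let $S$ have unit holding times, perform the round trip $1\to2\to1$ a finite random number $N$ of times, and then move through $3,4,5,\ldots$. Condition (C1) holds for every law of $N$, whereas (C2) forces $k\mapsto\Prob{N=k}$ to be a completely monotone sequence.
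\end{example}

The proof follows the extreme-point approach to the theorems of Hausdorff and Bernstein \citep{Phelps2001}; see \citet{Ressel1985} for the link between such moment problems and de Finetti's theorem. The obstacle here is that a cycle can be inserted only into the histories that touch it, so the count vectors do not form a semigroup.

Let $\mathcal{C}$ be the cone of non-negative functions $q$ of histories that satisfy (C1), (C2) and
\begin{equation}\label{eq:additive}
q(\eta)=\sum_{e\text{ leaving }\eta_+}q(\eta e)\qquad\text{for all }\eta.
\end{equation}
Call $q\in\mathcal{C}$ \emph{extreme} if $q(\emptyset)=1$ and if $q'=q'(\emptyset)q$ whenever both $q'$ and $q-q'$ belong to $\mathcal{C}$. The main step is the following lemma.

\begin{lemma}\label{lem:extreme}
If $q$ is extreme, there is a pure kernel $Q$ with $q(\eta)=Q(\eta)$ for all histories $\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:extreme}]
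Let $X$ have law $q$. By \eqref{eq:additive}, there is a finite measure $q_\eta$ on infinite paths from $\eta_+$ that gives mass $q(\eta\xi)$ to those beginning with $\xi$. It depends only on $n(\eta)$. If $\gamma_1,\ldots,\gamma_k$ touch $\eta$, then (C2), applied to all the histories $\eta\xi$, shows that
\begin{equation}\label{eq:measure}
\sum_I(-1)^{|I|}q_{\eta+\gamma_I}\quad\text{is a non-negative measure.}
\end{equation}
In particular, $q_{\eta+\gamma}\leq q_\eta$ whenever $\gamma$ touches $\eta$.

\medskip
\emph{Step 1. Suppose that $X$ visits $x$ almost surely, and let $\gamma$ be a cycle through $x$. Then there is a constant $\lambda$ such that $q(\eta+\gamma)=\lambda q(\eta)$ for all $\eta$ that visit $x$.}

If $\eta$ visits $x$, let $Z(\eta)$ contain only the empty path. Otherwise, let $Z(\eta)$ be the set of paths from $\eta_+$ that end at their first visit to $x$. Define
\[
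q'(\eta)=\sum_{\xi\in Z(\eta)}q(\eta\xi+\gamma).
\]
This function satisfies (C1). It satisfies \eqref{eq:additive} because $q$ does when $\eta$ visits $x$, and by splitting $Z(\eta)$ according to the first arc when it does not. We claim that, for cycles $\gamma_1,\ldots,\gamma_k$ touching $\eta$ and every $I$,
\begin{equation}\label{eq:twoformulas}
q(\eta+\gamma_I)=\sum_{\xi\in Z(\eta)}q(\eta\xi+\gamma_I),\qquad
q'(\eta+\gamma_I)=\sum_{\xi\in Z(\eta)}q(\eta\xi+\gamma_I+\gamma).
\end{equation}
This is clear if $\eta$ visits $x$. If not, $q_\eta$ is carried by the paths that hit $x$. So is $q_{\eta+\gamma_I}\leq q_\eta$, which gives the first formula. When $\eta+\gamma_I$ avoids $x$, the second formula is the definition of $q'$. When $\eta+\gamma_I$ visits $x$, its left side is the total mass of $q_{\eta+\gamma_I+\gamma}\leq q_\eta$, and this measure is again carried by the paths that hit $x$. The claim follows.

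By \eqref{eq:twoformulas}, condition (C2) for $q'$ follows from (C2) for $q$ at the histories $\eta\xi+\gamma$. Likewise, non-negativity and (C2) for $q-q'$ follow from (C2) for $q$ at the histories $\eta\xi$, with the cycles $\gamma_1,\ldots,\gamma_k,\gamma$. Hence $q'$ and $q-q'$ are in $\mathcal{C}$, and we may take $\lambda=q'(\emptyset)$.

\medskip
\emph{Step 2. Suppose that $X$ almost surely crosses no arc from $D^c$ to $D$, for some set of vertices $D$. Then each arc $e$ from $D$ to $D^c$ is crossed with probability $0$ or $1$.}

Let $\Omega_\eta$ be the set of continuations $\omega$ for which $\eta\omega$ contains $e$, and put $q'(\eta)=q_\eta(\Omega_\eta)$. Both $q'$ and $q-q'$ are non-negative and satisfy (C1) and \eqref{eq:additive}. We check (C2). If $\gamma_i$ contains $e$, it also contains an arc from $D^c$ to $D$. All terms with $i\in I$ then vanish, and $\gamma_i$ can be dropped. If no $\gamma_i$ contains $e$, then $\Omega_{\eta+\gamma_I}=\Omega_\eta$ for all $I$. The alternating sums for $q'$ and $q-q'$ are then the masses that \eqref{eq:measure} gives to $\Omega_\eta$ and to its complement.

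Thus $q'=q'(\emptyset)q$. If $q'(\emptyset)>0$, some history containing $e$ has $q'(\eta)=q(\eta)>0$, and so $q'(\emptyset)=1$.

\medskip
\emph{Step 3. The walk has a kernel that satisfies (P1).}

We construct vertices $x_k$ and sets $D_k\not\ni x_k$ with two properties. First, almost surely $X$ hits $x_k$, stays in $D_k$ before that time, and avoids $D_k$ afterwards. Second, the parts of $X$ before and after that time are independent. We start from $x_0=o$ and $D_0=\emptyset$.

Given $x_k$ and $D_k$, let $r(\xi)$ be the probability that the second part of $X$ begins with $\xi$. It depends only on $n(\xi)$. By Step 1, $r(\gamma\xi)=r(\gamma)r(\xi)$ for every cycle $\gamma$ and path $\xi$ starting at $x_k$. Let $C_k$ be the set of vertices on the cycles $\gamma$ from $x_k$ with $r(\gamma)>0$. It contains $x_k$ and is disjoint from $D_k$.

For $y\in C_k$, choose $\alpha$ from $x_k$ to $y$ and $\beta$ from $y$ to $x_k$ with $r(\alpha\beta)>0$. Let $\xi$ lead from $x_k$ to $y$, and let $\zeta$ start at $y$. The paths $\alpha\beta\xi\zeta$ and $\xi\beta\alpha\zeta$ have the same counts, whence
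\begin{equation}\label{eq:swap}
r(\alpha\beta)\,r(\xi\zeta)=r(\xi\beta)\,r(\alpha\zeta).
\end{equation}
Suppose $r(\xi)>0$. Taking $\zeta$ empty gives $r(\xi\beta)>0$, so $\xi$ lies in $C_k$. Therefore $X$ never returns to $C_k$ after leaving it. Dividing \eqref{eq:swap} by its version with $\zeta$ empty gives $r(\xi\zeta)/r(\xi)=r(\alpha\zeta)/r(\alpha)$. Therefore, given any history that ends at $y\in C_k$, the law of the future depends only on $y$.

Step 2 applies to $D_{k+1}=D_k\cup C_k$, and $X$ leaves this set at most once. If $X$ almost surely stays in it, we stop. Otherwise $X$ leaves it almost surely, through one fixed arc $e_k$ that starts in $C_k$. The endpoint $x_{k+1}$ of $e_k$ has both required properties, the second by the Markov property just proved.

Each stage takes at least one step, so every history of positive probability ends in some $C_k$. Hence $q$ is given by a kernel $Q$. An arc of positive weight is either some $e_k$, which is crossed almost surely, or has both ends in one $C_k$. In the latter case it lies on a cycle $\xi\beta$ of positive weight. This proves (P1).

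\medskip
\emph{Step 4. The kernel satisfies (P2).}

Let $h$ be harmonic with $0\leq h\leq1$. Put $q'(\eta)=Q(\eta)h(\eta_+)$, read as $0$ when $Q(\eta)=0$. Then $q'$ satisfies (C1) and \eqref{eq:additive}, and its alternating sums equal $q'(\eta)\prod_i(1-Q(\gamma_i))\geq0$. The same holds with $1-h$ in place of $h$. Hence $q'=h(o)q$, and $h$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixture}]
Point 3 implies point 1. Point 1 implies point 2, because the sum in (C2) equals $\int Q(\eta)\prod_i(1-Q(\gamma_i))\,\Pi(dQ)$.

Assume point 2. Let $\mathcal{K}$ be the set of $[0,1]$-valued functions $q$ of histories that satisfy $q(\emptyset)=1$, (C1), (C2) and $q(\eta)\geq\sum_eq(\eta e)$. It is convex, and it is compact and metrizable in the product topology. By Choquet's theorem \citep[Section 3]{Phelps2001}, $p$ is the barycentre of a probability measure $\rho$ on the extreme points of $\mathcal{K}$. For each $\eta$, the non-negative quantity $q(\eta)-\sum_eq(\eta e)$ has $\rho$-integral zero. So $\rho$-almost every $q$ lies in $\mathcal{C}$. Such a $q$ is extreme in our sense, because every non-zero element of $\mathcal{C}$ is a multiple of an element of $\mathcal{K}$. Lemma \ref{lem:extreme} now gives point 3.

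For uniqueness, couple two priors carried by pure kernels as in Lemma \ref{lem:coupling}. Let $\xi$ be an initial segment of $X$, so that $Q(\xi)>0$ and $Q'(\xi)>0$ almost surely. We have
\begin{equation}\label{eq:sameratio}
Q(\zeta)/Q(\xi)=Q'(\zeta)/Q'(\xi)\qquad\text{for all histories $\zeta$ with }\zeta_+=\xi_+.
\end{equation}
Indeed, if one side is positive, we apply Lemma \ref{lem:ratio} to the corresponding kernel. The cycles in \eqref{eq:relation} touch $X$, so they have the same positive weights under $Q$ and $Q'$.

Fix a history $\eta$ of length $\ell$. Among the histories of length less than $n$ that end at $y$, let $R_n(Q,y)$ be the fraction of the total weight carried by those beginning with $\eta$. By \eqref{eq:sameratio}, the variable
\[
M_n=\frac1n\sum_{k=0}^{n-1}R_n(Q,X_k)
\]
is unchanged if $Q$ is replaced by $Q'$. If $Q(\eta)=0$, then $M_n=0$. Otherwise, with $K$ the transition matrix of $Q$ and $n>\ell$,
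\[
R_n(Q,y)=Q(\eta)\,\frac{(n-\ell)K_{n-\ell}(\eta_+,y)}{nK_n(o,y)}
\]
whenever $K_n(o,y)>0$. It follows that
\[
\E{|M_n-Q(\eta)|\mid Q}\leq\sum_yK_n(o,y)\,|R_n(Q,y)-Q(\eta)|\leq\|K_n(\eta_+,\cdot)-K_n(o,\cdot)\|+\frac{\ell}{n}.
\]
The right side tends to zero by (P2) and Lemma \ref{lem:cesaro}. So $M_n\to Q(\eta)$ in $L^1$, and by symmetry $M_n\to Q'(\eta)$. Hence $Q=Q'$ almost surely.
\end{proof}

\section{Predictive characterization by urns without recurrence}\label{sec:urns}

We return to Example \ref{ex:sm}. For each $i\in E$, fix a finite non-zero measure $m^i$ on $E\setminus\{i\}$, numbers $c^i(t)>0$, and a distribution $F_0^i$ whose support is the set of positive integers.

\begin{definition}[\citealp{Arfe2021}]
A random couple has the \emph{semi-Markov beta-Stacy} law $SMBS(\mathbf{m},\mathbf{c},\mathbf{F_0})$ if the rows $P^i$ and the hazards $U_{i,t}=F^i(\{t\})/F^i([t,+\infty))$ are all independent, $P^i$ is a Dirichlet process with base measure $m^i$, and
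\[
U_{i,t}\sim Beta\big(c^i(t)F_0^i(\{t\}),\,c^i(t)F_0^i((t,+\infty))\big).
\]
\end{definition}

The \emph{reinforced semi-Markov process} $RSM(\mathbf{m},\mathbf{c},\mathbf{F_0})$ is generated by P\'olya urns, in which each draw adds unit mass to the colour drawn. For each $(i,t)$ there is an urn with the colours ``leave'' and ``stay'', whose initial masses are the two beta parameters above. On entering $i$, the process samples these urns for $t=1,2,\ldots$, and the first $t$ that gives ``leave'' is its holding time. The next state is drawn from an urn with initial composition $m^i$. The process is \emph{recurrent} if almost surely it visits every state infinitely often.

For a kernel $Q$, let $\chi_Q=(Q(\gamma))_\gamma$ be the family of all its cycle weights. For a couple, these are the products of the factors $F^i(\{t\})P^{i,j}$ along round trips.

\begin{theorem}\label{thm:urns}
Let $S\sim RSM(\mathbf{m},\mathbf{c},\mathbf{F_0})$, recurrent or not. The law $SMBS(\mathbf{m},\mathbf{c},\mathbf{F_0})$ is a prior for $S$. It is the only prior for $S$ if and only if the kernel $Q$ of a couple with this law satisfies both of the following:
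\begin{enumerate}
\item[(a)] $Q$ is almost surely pure;
\item[(b)] $Q$ is almost surely equal to a Borel function of $\chi_Q$.
\end{enumerate}
\end{theorem}

The kernel $Q$ has a \emph{fixed support}, in the sense that the set of arcs with $Q(e)>0$ is almost surely deterministic. This is the only property of the prior needed in the next proposition, which describes all the other priors. Its hypothesis (P1) is automatic when the support is irreducible. The description is analogous to that of \citet[Theorem 2.3]{Gerard2019} for the vertex-reinforced jump process.

\begin{proposition}\label{prop:all}
Let $X$ be directed by a random kernel $Q$ that has a fixed support and almost surely satisfies (P1). There is a Borel map $\phi$ such that $\bar Q=\phi(\chi_Q)$ is a kernel with the same support and cycle weights as $Q$, and
\[
\bar Q(\eta)=\E{Q(\eta)\mid\chi_Q}\qquad\text{for all histories }\eta.
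\]
The law of a random kernel $Q'$ is a prior for $X$ if and only if $\chi_{Q'}$ has the law of $\chi_Q$ and
\begin{equation}\label{eq:htransform}
Q'(\eta)=\phi(\chi_{Q'})(\eta)\,h(\eta_+)\qquad\text{for all histories }\eta,
\end{equation}
where $h$ is a random positive harmonic function of $\phi(\chi_{Q'})$ with $\E{h(x)\mid\chi_{Q'}}=1$ for all accessible $x$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:all}]
Let $\eta,\zeta$ be histories in the support with $\eta_+=\zeta_+$. Lemma \ref{lem:ratio} gives a deterministic relation \eqref{eq:relation} with cycles in the support. So, for every kernel with this support, the ratio of the weights of $\zeta$ and $\eta$ is one and the same function of its cycle weights.

Put $\bar p(\eta)=\E{Q(\eta)\mid\chi_Q}$. Almost surely, this function satisfies \eqref{eq:additive} and is positive exactly on the histories in the support. By the previous paragraph, $\bar p(\zeta)/\bar p(\eta)=Q(\zeta)/Q(\eta)$. Applying this also to $\zeta e$ and $\eta e$ shows that $\bar p(\eta e)/\bar p(\eta)$ depends only on $e$. Hence $\bar p$ is given by a kernel $\bar Q=\phi(\chi_Q)$. Taking $\zeta=\eta\gamma$ gives $\bar Q(\gamma)=Q(\gamma)$.

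The ``if'' part follows by taking expectations in \eqref{eq:htransform}. Conversely, let the law of $Q'$ be a prior, and use the coupling of Lemma \ref{lem:coupling}. Histories outside the support have probability zero, so $Q'$ vanishes outside the support. The walk crosses all the one-way arcs of $Q$, so $Q'$ is positive on them.

Let $\gamma$ be a cycle in the support, and take a history in the support that ends on $\gamma$. Its part after the last one-way arc, or the whole history if there is none, starts at a vertex visited by $X$. This part extends to a cycle $\gamma_0$ in the support. Both $\gamma_0$ and the cycle obtained by splicing $\gamma$ into $\gamma_0$ touch $X$. Dividing their weights gives $Q'(\gamma)=Q(\gamma)$. Thus $Q'$ has the same support as $Q$, and $\chi_{Q'}=\chi_Q=:\chi$.

By the first paragraph, $Q'(\eta)/\bar Q(\eta)$ is a function $h(\eta_+)$ of the endpoint. It is harmonic for $\bar Q$ by \eqref{eq:additive}. Since both kernels direct $X$,
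\[
\E{Q'(\eta)\mid\chi}=\Prob{X\text{ begins with }\eta\mid\chi}=\bar Q(\eta),
\]
and so $\E{h(x)\mid\chi}=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:urns}]
The first assertion is Corollary 5.1 of \citet{Arfe2021}; see also \citet{Enriquez2002}. It can be seen directly by drawing an infinite sequence from every urn in advance and applying the theorem of \citet{Blackwell1973} to each.

Suppose the prior is unique. It then coincides with the prior in point 3 of Theorem \ref{thm:mixture}, which gives (a). Hence Proposition \ref{prop:all} applies. The law of $\bar Q$ is a prior, so it equals the law of $Q$. As $\bar Q=\phi(\chi_{\bar Q})$ almost surely, (b) follows.

Conversely, assume (a) and (b), so that $\phi(\chi_Q)=Q$ satisfies (P2). Write any other prior in the form \eqref{eq:htransform}. Note that $h$ is determined by $Q'$ and that $h(o)=1$. For an event $H\in\sigma(Q')$, the function $x\mapsto\E{h(x)\mathbf{1}_H\mid\chi_{Q'}}$ is harmonic for $\phi(\chi_{Q'})$ and takes values in $[0,1]$. It therefore equals its value at $o$. Taking expectations, $\E{h(x)\mathbf{1}_H}=\Prob{H}$ for all such $H$. Hence $h\equiv1$, and $Q'=\phi(\chi_{Q'})$ has the law of $Q$.
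\end{proof}

The criterion contains the recurrent case of \citet{Arfe2021}, and it is explicit for finite state spaces. Call a pair $(i,j)$ \emph{allowed} if $m^i(\{j\})>0$. Consider the communicating classes that the allowed pairs define on the states accessible from $l_0$.

\begin{corollary}\label{cor:finite}
If $S$ is recurrent, $SMBS(\mathbf{m},\mathbf{c},\mathbf{F_0})$ is its only prior. If $E$ is finite, it is the only prior if and only if every class has at least two states and at most one allowed pair leads out of each class.
\end{corollary}
\begin{proof}
Suppose that, almost surely, $Q$ satisfies (P1) and all its positive harmonic functions are constant. Then (a) holds. Apply \eqref{eq:htransform} with $Q'=Q$. The function $1/h$ is harmonic for $Q$, so $h\equiv1$ and (b) holds. This covers the recurrent case.

It also covers a finite $E$ under the stated conditions. The classes then form a chain, and the walk crosses every arc between consecutive classes and ends in the last one. A harmonic function is constant on the last class by the maximum principle, and hence everywhere by optional stopping.

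If a class is a single state, its holding arcs are one-way and the walk crosses at most one of them. The same is true of two jump arcs that leave one class. In both cases (P1) fails.
\end{proof}

\section{Translation-invariant urn systems}\label{sec:groups}

Let $E$ be a group with identity $\id$. Let $a\geq0$ be a function on $E$ with finite support $\Sigma\not\ni\id$, and suppose that every element of $E$ is a product of elements of $\Sigma$. We take
\begin{equation}\label{eq:invariant}
m^i(\{j\})=a(i^{-1}j),
\end{equation}
while $\mathbf{c}$, $\mathbf{F_0}$ and $l_0$ are arbitrary. Let $B_n$ be the set of products of at most $n$ elements of $\Sigma\cup\Sigma^{-1}$. The group has \emph{polynomial growth} if $|B_n|=O(n^d)$ for some $d$. It is \emph{amenable} if there are probability vectors $\nu_n$ on $E$ such that $\|\nu_n(x^{-1}\cdot)-\nu_n\|\to0$ for all $x\in E$.

\begin{theorem}\label{thm:groups}
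Let $S\sim RSM(\mathbf{m},\mathbf{c},\mathbf{F_0})$, with $\mathbf{m}$ as in \eqref{eq:invariant}.
\begin{enumerate}
\item If $E$ has polynomial growth, and in particular if $E=\mathbb{Z}^d$ for any $d\geq1$, then $SMBS(\mathbf{m},\mathbf{c},\mathbf{F_0})$ is the only prior for $S$.
\item If $E$ is not amenable, then $S$ has more than one prior.
\end{enumerate}
\end{theorem}

Finite groups are covered by Corollary \ref{cor:finite}, so let $E$ be infinite. In this section the arcs are the allowed pairs $(x,y)$. We write $P(x,y)$ for $P^{x,y}$, and $P^k$ for a matrix power. We realize $P$ as $P(x,y)=W_{xy}/W_x$, where the $W_{xy}$ are independent gamma variables with shape $a(x^{-1}y)$ and unit scale, and $W_x=\sum_yW_{xy}$. For pairs that are not allowed, $W_{xy}=0$.

For a finite $\Lambda\subset E$, let $G_\Lambda(v,x)$ be the expected number of visits to $x$ before leaving $\Lambda$, for the chain $P$ started at $v$. Define
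\[
z_\Lambda(x)=\sum_{u\notin\Lambda,\ v\in\Lambda}W_{uv}\,G_\Lambda(v,x),\qquad x\in\Lambda.
\]
This is the occupation measure of a flow that enters $\Lambda$ from outside. The proof rests on the fact that this measure is not small inside $\Lambda$, although the total inflow is only of the order of the boundary.

We need two lemmas. The symmetry behind the first is the identity for hitting probabilities in Dirichlet environments of \citet{Perrel2025}; we include a proof of the form that we use.

\begin{lemma}\label{lem:median}
For every finite $\Lambda$ and every $x\in\Lambda$, $\Prob{z_\Lambda(x)\geq W_x}\geq1/2$.
\end{lemma}

\begin{lemma}\label{lem:vanish}
Let $\delta(x)\geq0$ be a fixed measurable function of the translated matrix $(P(xu,xv))_{u,v\in E}$. Suppose that $|B_n|^{-1}\sum_{x\in B_n}z_{B_n}(x)\delta(x)\to0$ in probability along some sequence $n\to\infty$. Then $\delta\equiv0$ almost surely.
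\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:median}]
We keep only the finitely many $W_{uv}$ whose arc has an end in $\Lambda$. Let $g(y)$ be the probability that the chain from $y$ hits $x$ before leaving $\Lambda$. Thus $g(x)=1$, $g=0$ off $\Lambda$, and
\begin{equation}\label{eq:harm}
\sum_vW_{uv}(g(v)-g(u))=0\qquad\text{for }u\in U:=\Lambda\setminus\{x\}.
\end{equation}
Put
\[
\Aout=\sum_vW_{xv}(1-g(v)),\qquad \Ain=\sum_{u\notin\Lambda,\ v\in\Lambda}W_{uv}\,g(v).
\]
Both are positive by irreducibility. Since $G_\Lambda(v,x)=g(v)W_x/\Aout$, we have $z_\Lambda(x)=W_x\Ain/\Aout$. It suffices to show that $\theta=\frac12\log(\Ain/\Aout)$ has a symmetric law.

For $s\in\mathbb{R}$, let $\varphi_s=1+(e^s-1)g$ and $(\Theta_sW)_{uv}=W_{uv}\varphi_s(v)/\varphi_s(u)$. By \eqref{eq:harm}, $\Theta_s$ preserves $W_u$ for $u\in U$, and it changes $g$ into $e^sg/\varphi_s$. Substituting, we find that $\Theta_s\Theta_t=\Theta_{s+t}$ and that $\Theta_s$ acts by
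\begin{equation}\label{eq:action}
\begin{gathered}
\Aout\mapsto e^{-s}\Aout,\qquad \Ain\mapsto e^s\Ain,\qquad\theta\mapsto\theta+s,\\
\textstyle\sum W_{uv}\mapsto\sum W_{uv}+(e^{-s}-1)\Aout+(e^s-1)\Ain.
\end{gathered}
\end{equation}
It also preserves $\prod W_{uv}^{a(u^{-1}v)}$. Indeed, $\varphi_s=1$ off $\Lambda$, and at each vertex of $\Lambda$ the incoming and the outgoing shapes have the same sum.

We next show that $\Theta_s$ preserves the measure $\lambda=\prod dW_{uv}/W_{uv}$. In the coordinates $\log W_{uv}$, it is the flow of the smooth vector field with components $g(v)-g(u)$. Let $\Gamma$ be the inverse of the matrix $(W_u\Ind{u=v}-W_{uv})_{u,v\in U}$, extended by zero outside $U\times U$. Differentiating \eqref{eq:harm} gives $\partial g(y)/\partial W_{uv}=\Gamma(y,u)(g(v)-g(u))$. The divergence of the field is therefore
\[
\sum_{u\in U}\sum_vW_{uv}\big(\Gamma(v,u)-\Gamma(u,u)\big)\big(g(v)-g(u)\big).
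\]
The terms with $\Gamma(u,u)$ sum to zero by \eqref{eq:harm}. The others sum to
\[
\sum_{y\in U}g(y)\Big[\sum_{u\in U}\Gamma(y,u)W_{uy}-\sum_{v\in U}W_{yv}\Gamma(v,y)\Big].
\]
Both inner sums equal $W_y\Gamma(y,y)-1$. So the divergence vanishes, and $\lambda$ is preserved.

The density of $W$ with respect to $\lambda$ is $\rho(W)\propto\prod W_{uv}^{a(u^{-1}v)}e^{-W_{uv}}$. Let $\psi$ be any probability density on $\mathbb{R}$. For measurable $\Phi\geq0$, invariance of $\lambda$ gives
\[
\iint\psi(\theta(W))\,\Phi(\Theta_tW)\,dt\,d\lambda=\iint\psi(\theta(W)-t)\,\Phi(W)\,dt\,d\lambda=\int\Phi\,d\lambda.
\]
Take $\Phi=\rho\,\Ind{\theta\in T}$ for a Borel set $T\subseteq\mathbb{R}$, and substitute $t=s-\theta(W)$. We obtain
\[
\Prob{\theta\in T}=\int\psi(\theta(W))\int_T\rho\big(\Theta_{s-\theta(W)}W\big)\,ds\,d\lambda.
\]
By \eqref{eq:action}, the inner integrand is $\exp(-2\sqrt{\Ain\Aout}\cosh s)$ times a factor that does not depend on $s$. It is even in $s$, so $\theta$ is symmetric.
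\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:vanish}]
The vectors $(P(x,xs))_{s\in\Sigma}$, $x\in E$, are i.i.d.\ and $E$ is infinite. So the translation-invariant event $\{\delta\not\equiv0\}$ has probability $0$ or $1$. Suppose it has probability $1$, and put $\delta_R=\sum_{k=0}^RP^k\delta$. By irreducibility and translation invariance, there are $R$ and $\varepsilon>0$ such that $\Prob{W_x\delta_R(x)\geq\varepsilon}\geq3/4$ for all $x$. Write $z=z_{B_n}$. By Lemma \ref{lem:median}, $\Prob{z(x)\delta_R(x)\geq\varepsilon}\geq1/4$ for all $x\in B_n$.

For $y\in B_n$ we have $\sum_{x\in B_n}z(x)P(x,y)\leq z(y)$. Moreover, paths of length at most $R$ from $B_{n-R}$ stay in $B_n$. Hence
\[
Y_n:=\frac1{|B_n|}\sum_{x\in B_{n-R}}\min\{\varepsilon,z(x)\delta_R(x)\}\leq\frac{R+1}{|B_n|}\sum_{x\in B_n}z(x)\delta(x).
\]
Along the given sequence, the bounded variables $Y_n$ tend to zero in probability, and so in mean. But $|B_n|\leq|B_{n-R}||B_R|$ gives $\E{Y_n}\geq\varepsilon/(4|B_R|)$, a contradiction.
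\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:groups}]
We first express the conditions of Theorem \ref{thm:urns} in terms of $P$. The kernel $Q$ is irreducible. Its harmonic functions satisfy $h(i)=h(i^*)$ and correspond to those of $P$. So (a) holds if and only if $P$ almost surely has the Liouville property.

Let $\chi_P$ be the family of cycle weights of $P$. It is obtained from $\chi_Q$ by summing over the holding times. Each $F^i$ is also a function of $\chi_Q$: vary one holding arc at $i$ in a fixed cycle, and normalize the resulting weights. So (b) holds if $P$ is almost surely a Borel function of $\chi_P$.

\medskip
\emph{Point 1.} Let $|B_n|=O(n^d)$. Then $|B_{n+1}\setminus B_n|\leq(d+1)|B_n|/n$ for infinitely many $n$, since otherwise $|B_n|$ would grow at least like $n^{d+1}$. We work along these $n$. The total inflow $J_n=\sum_{u\notin B_n,\,v\in B_n}W_{uv}$ then satisfies
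\begin{equation}\label{eq:inflow}
\E{J_n}=O(|B_n|/n).
\end{equation}
For a function $f$ on $B_{n+1}$, the sum $\sum_xG_{B_n}(v,x)(Pf-f)(x)$ is the expected value of $f$ at the exit point from $B_n$, minus $f(v)$. Therefore
\begin{equation}\label{eq:budget}
\sum_{x\in B_n}z_{B_n}(x)\,(Pf-f)(x)\leq J_n\osc f.
\end{equation}
We apply this to two random functions $f$.

For (a) we adapt the entropy method of \citet{Kaimanovich1983}; see \citet{Benjamini2015} for its use in stationary environments. Let $\pi_y$ be the exit distribution from $B_n$ of the chain started at $y$, a point mass if $y\notin B_n$. Take $f(y)=\sum_w\pi_y(w)\log\pi_y(w)$, so that $\osc f\leq\log|B_{n+1}|=O(\log n)$. Every harmonic $h$ satisfies $h(y)=\sum_w\pi_y(w)h(w)$, so Lemma \ref{lem:cesaro} gives $\|\pi_x-\pi_y\|\geq\Delta_P(x,y)$. For $x\in B_n$ we have $\pi_x=\sum_yP(x,y)\pi_y$. By Pinsker's inequality,
\[
(Pf-f)(x)=\sum_yP(x,y)\KL(\pi_y\,|\,\pi_x)\geq\frac12\sum_yP(x,y)\Delta_P(x,y)^2=:\delta(x).
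\]
By \eqref{eq:inflow} and \eqref{eq:budget}, Lemma \ref{lem:vanish} applies to $\delta$. Hence $\Delta_P$ vanishes on all arcs, and all bounded harmonic functions are constant.

For (b), given $W$, draw $P'$ from the conditional law of $P$ given $\chi_P$. Then $P$ and $P'$ are conditionally i.i.d.\ given $\chi_P$. Their joint law is translation invariant, because translations preserve the law of $P$ and permute the cycles. The two matrices are irreducible and have the same cycle weights. So $h(y)=P'(\xi)/P(\xi)$ does not depend on the path $\xi$ from $\id$ to $y$, and $P'(x,y)=P(x,y)h(y)/h(x)$. For $f=-\log h$ on $B_{n+1}$ we get
\[
(Pf-f)(x)=\KL\big(P(x,\cdot)\,|\,P'(x,\cdot)\big).
\]

To bound $\osc f$, note that each element of $\Sigma^{-1}$ is a product of elements of $\Sigma$. So for each $y\in B_{n+1}$ we can fix a self-avoiding directed path $\xi$ from $\id$ to $y$, of length $O(n)$ uniformly in $y$. The variables $\log P(\xi)$ and $\log P'(\xi)$ have the same mean. Each is a sum of $O(n)$ independent terms, whose laws belong to a finite family and have all moments. The Marcinkiewicz--Zygmund inequality gives $\E{|f(y)|^{2r}}\leq C_rn^r$ for every integer $r\geq1$. Choosing $r>d$,
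\[
\E{\osc f}\leq2\big(|B_{n+1}|\,C_rn^r\big)^{1/(2r)}=o(n).
\]

Now let $\delta(x)=\E{\KL(P(x,\cdot)\,|\,P'(x,\cdot))\mid P}$. By the invariance of the joint law, it has the form required in Lemma \ref{lem:vanish}. Conditioning \eqref{eq:budget} on $W$ gives
\[
\frac1{|B_n|}\sum_{x\in B_n}z_{B_n}(x)\delta(x)\leq\frac{nJ_n}{|B_n|}\cdot\frac{\E{\osc f\mid W}}{n}.
\]
The first factor is bounded in mean and the second tends to zero in mean, so the product tends to zero in probability. Hence $\delta\equiv0$, that is, $P'=P$ almost surely. The conditional law of $P$ given $\chi_P$ is thus a point mass. This proves (b), and point 1 follows from Theorem \ref{thm:urns}.

\medskip
\emph{Point 2.} Suppose the prior is unique, so that $P$ almost surely has the Liouville property. Let $P_n=n^{-1}\sum_{k<n}P^k$ and $\nu_n(y)=\E{P_n(\id,y)}$. By translation invariance, Lemma \ref{lem:cesaro} and bounded convergence,
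\[
\|\nu_n(x^{-1}\cdot)-\nu_n\|\leq\E{\|P_n(x,\cdot)-P_n(\id,\cdot)\|}\to0
\]
for every $x$. Hence $E$ is amenable.
\end{proof}

\begin{remark}
Conditions (a) and (b) are preserved when the prior is replaced by an absolutely continuous one. So point 1 remains true if finitely many of the positive masses $m^i(\{j\})$ are changed to other positive values. In particular, it holds for every posterior obtained from a finite observation by the conjugacy theorem of \citet{Arfe2021}.
\end{remark}

\section{Concluding remarks}\label{sec:discussion}

In the classical theorems recurrence provides both the existence and the uniqueness of the prior. Without it, existence is equivalent to exchangeability together with complete monotonicity, and uniqueness always holds among the priors carried by pure kernels. For the semi-Markov beta-Stacy process, uniqueness among all priors is decided by Theorem \ref{thm:urns}.

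The uniqueness criterion uses only the fact that the prior has a fixed support. It therefore applies unchanged to priors with dependent rows, and to holding times that depend on the next state, provided the support is fixed.

We leave two questions open. We do not know whether (a) implies (b) for every semi-Markov beta-Stacy prior. Nor have we decided whether the two conditions hold for translation-invariant urns on amenable groups of superpolynomial growth.

\end{document}
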